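# Scenario reduction for robust block-structured problems with time-separable penalties: exact factors and thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract** We study robust block-structured problems whose blocks are coupled by the worst case, over an uncertainty set, of a sum of per-period imbalance penalties. We ask by what factor this worst case is underestimated when only $N$ well-chosen scenarios are kept. When shortage and surplus have unit prices $\alpha,\beta>0$, we compute, for every $N\ge2$, the best factor valid for all horizons and all compact uncertainty sets. It tends to $1+(\alpha+\beta)/(2\sqrt{\alpha\beta})$, and an exchange algorithm storing $N$ scenarios reaches it up to a tolerance. For any convex penalty lying between two positive multiples of the absolute value, we show that a one-dimensional decoupling constant is a threshold. Above it, a number of scenarios independent of the horizon suffices for every finite set. Below it, some sets need exponentially many scenarios, and exponentially many bits in any representation. Finally, every stationary state-space model with a nominal node has a threshold of its own. For piecewise affine penalties, this is a limit of values given by linear programs.

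**Keywords** Robust optimization · scenario reduction · state-space uncertainty sets · local search · unit-commitment

**Mathematics Subject Classification** 90C17 · 90C47 · 68W25

## 1 Introduction

### 1.1 Robust problems with a time-separable penalty

Our starting point is the robust block-structured problem of van Ackooij, Lebbe and Malick [18], in the form used for unit-commitment:

$$
\min_{x_i\in X_i}\ \sum_{i=1}^m f_i(x_i)+\Psi_D(Ax),\qquad 
\Psi_D(y):=\max_{d\in D}\psi(y,d),\qquad 
\psi(y,d):=\sum_{t=1}^T\varphi_t(d_t-y_t). \tag{1}
$$

The sets $X_i$ are compact and possibly nonconvex, and the costs $f_i$ are continuous and nonnegative. The vector $y=Ax\in\mathbb R^T$ is the total output, $D\subset\mathbb R^T$ is a nonempty compact set of load scenarios, and the penalties $\varphi_t\ge0$ are convex. We write $f=\sum_if_i$ and $X=\prod_iX_i$, and denote the optimal value by $v^*$.

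For $c\ge1$, we call a nonempty compact set $S\subset D$ a *$c$-reduction* of $D$ if

$$
\Psi_D(y)\le c\,\Psi_S(y)\qquad\text{for all } y\in\mathbb R^T. \tag{2}
$$

Solving (1) with $S$ in place of $D$ then gives a lower bound of at least $v^*/c$, and a solution of true cost at most $cv^*$, whatever the blocks are.

Section 1.2 of [18] points out that scenario reduction is poorly understood for worst-case objectives. We examine a precise version of this issue. *Given the penalty and a number $N$, what is the smallest $c$ such that every $D$, over every horizon, has a $c$-reduction with at most $N$ scenarios?*

### 1.2 Scenario reduction and coresets

For expectations, scenario reduction is classical [8], and its worst-case limits are studied in [17]. In robust optimization with linear costs, averaging scenarios into $N$ groups loses a factor at most $\lceil |D|/N\rceil$ [7, 13]. Instance-dependent guarantees appear in [9, 13] and, for distributionally robust problems, in [3]. These results do not give a factor independent of both $|D|$ and $T$ for (1).

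The closest results come from computational geometry. In Euclidean space, a subset whose size depends only on $\varepsilon$ preserves all farthest-point distances within a factor $\sqrt2+\varepsilon$ [4, 12]. Lower bounds at and below $\sqrt2$ are given in [1, 14], and exponential lower bounds for accurate $\ell_1$ coresets in [5].

The $\ell_1$ distance is a squared Hilbert distance, so these results give the factor $2+\varepsilon$ for $\varphi_t=|\cdot|$. We claim no novelty for this limiting value. If the prices of shortage and surplus differ by a ratio $R\ge1$, comparison with $\ell_1$ gives a factor of order $R$.

### 1.3 Contributions and outline

We prove three results.

- For penalties with two slopes $\alpha>0$ and $-\beta<0$, we answer the question exactly for every $N\ge2$ (Theorem 1). The optimal factor goes from $2+R$ at $N=2$ down to $1+\frac12(\sqrt R+1/\sqrt R)$. It is achieved even by the *average* cost of the $N$ scenarios.
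- For convex penalties comparable to $|\cdot|$, we characterize the threshold between bounded and exponentially large reductions of finite sets (Theorem 2).
- For the same penalties, we prove that each stationary state-space model with a nominal node has its own threshold (Theorem 3).

The upper bound of Theorem 1 comes from a local search on an auxiliary potential. The idea of tuning such a potential is borrowed from work on covering problems [10, 11], and exchange arguments for $\ell_1$-type distances appear in [6]. The matching example is a weighted version of the equidistant codes that attain Plotkin's bound [16]. Theorem 2 combines minimax duality, sampling and random coding. Its constant is in the spirit of the price of correlations [2].

Section 2 presents the models. Section 3 treats two-slope penalties and section 4 general ones. Section 5 gives numerical values. Two appendices contain technical material on state-space sets.

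## 2 Examples of penalties and uncertainty sets

### 2.1 Imbalance penalties

The penalty (11) of [18], with slopes of opposite signs, is

$$
\varphi(z)=\max\{\alpha z,-\beta z\},\qquad \alpha,\beta>0. \tag{3}
$$

We also consider convex penalties such that, for some $0<a\le b$,

$$
a|z|\le\varphi(z)\le b|z|\qquad\text{for all } z\in\mathbb R. \tag{4}
$$

Such a function is $b$-Lipschitz. Condition (4) holds for the piecewise affine penalties (10) of [18] whenever they vanish at $0$ and are positive elsewhere.

### 2.2 Stationary state-space sets

The experiments of [18] use Minoux's state-space sets [15]. We consider their stationary version, which has the following data:

- a finite set $E$ of nodes and a set of allowed transitions between them;
- a nonconstant load $\lambda:E\to\mathbb R$ and integer weights $w:E\to\mathbb N$;
- a *nominal node* $e_0$ of weight zero, which may precede and follow every node, itself included;
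- a budget rate $\omega>0$.

A path $(e_1,\dots,e_T)$ is *admissible* if its transitions are allowed and $\sum_tw(e_t)\le\omega T$. The set $D_T$ consists of the vectors $(\lambda(e_t))_{t\le T}$ of admissible paths. Adding a time-dependent forecast to all scenarios only translates $y$, and so has no effect on (2).

## 3 Two-slope penalties

In this section $\varphi_t$ has the form (3) with prices $\alpha_t,\beta_t>0$, and $N\ge2$. Define

$$
c_N(\alpha,\beta):=\max_{1\le j\le N}\ \frac{N\,[\alpha j+\beta(N+1-j)]}{\alpha j(j-1)+\beta(N+1-j)(N-j)}\ >1, \tag{5}
$$

and set $c:=\max_tc_N(\alpha_t,\beta_t)$.

### 3.1 A potential for lists of scenarios

**Lemma 1 (Increments of the potential)** *Let $\alpha,\beta>0$ and $c\ge c_N(\alpha,\beta)$. For $k=0,\dots,N-1$, put*

$$
L_k=\frac{\alpha(N-ck)}{N(N-k)},\qquad U_k=\frac{\beta\,(c(N-k-1)-N)}{N(k+1)},\qquad g_k=\max\Big\{L_k,-\frac{c\beta}N\Big\}.
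$$

*Then*

$$
L_k\le g_k\le U_k\qquad\text{and}\qquad -\frac{c\beta}N\le g_k\le\frac{c\alpha}N. \tag{6}
$$

*Proof* The lower bounds hold by definition. Since $c>1$,

$$
L_k=\frac{c\alpha}N-\frac{\alpha(c-1)}{N-k}\le\frac{c\alpha}N,\qquad 
U_k=-\frac{c\beta}N+\frac{\beta(c-1)}{k+1}\ge-\frac{c\beta}N .
$$

It remains to check $L_k\le U_k$. With $j=k+1$, this inequality reads

$$
\alpha j\,(N-c(j-1))\le\beta(N+1-j)\,(c(N-j)-N),
$$

which says that $c$ is at least the $j$-th ratio in (5). □

Let $g_{t,k}$ be these increments for the prices of period $t$, and let $G_t(k)=\sum_{l<k}g_{t,l}$. Fix a lower bound $s_0$ on all coordinates of all scenarios. For a list $S=(d^1,\dots,d^N)\in D^N$, with repetitions allowed, define

$$
\Phi(S):=\sum_{t=1}^T\int_{s_0}^\infty G_t(k_t(s))\,ds,\qquad k_t(s):=\#\{i:d^i_t>s\}.
$$

The integrals are finite because $G_t(0)=0$. We write $S^{i\to d}$ for the list in which $d^i$ is replaced by $d$. The next lemma shows that if the list underestimates the cost of a scenario by a factor larger than $c$, then inserting this scenario at a suitable place increases $\Phi$.

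**Lemma 2 (Exchange inequality)** *For all $S\in D^N$, $d\in D$ and $y\in\mathbb R^T$,*

$$
\psi(y,d)-\frac cN\sum_{i=1}^N\psi(y,d^i)\ \le\ \sum_{i=1}^N\big[\Phi(S^{i\to d})-\Phi(S)\big]. \tag{7}
$$

*Moreover, for each $i$,*

$$
\Phi(S^{i\to d})-\Phi(S)\le\frac cN\,\psi(d^i,d). \tag{8}
$$

*Proof* We have

$$
\varphi_t(d_t-y_t)=\int_{\mathbb R}\big(\alpha_t\mathbf 1[y_t\le s<d_t]+\beta_t\mathbf 1[d_t\le s<y_t]\big)\,ds .
$$

Both sides of (7) are therefore sums over $t$ of integrals over $s\in\mathbb R$. On the right, the integrand vanishes for $s<s_0$. Fix $t$ and $s$, drop the index $t$, and put $k=k_t(s)$.

If $d_t>s$, then $N-k$ of the $N$ exchanges raise the count $k$ by one and the others leave it unchanged. If $d_t\le s$, then $k$ exchanges lower it by one and the others leave it unchanged. The integrands are as follows.

| case | left side of (7) | right side of (7) |
|---|---|---|
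| $d_t>s,\ y_t\le s$ | $\alpha-c\alpha k/N$ | $(N-k)g_k$ |
| $d_t>s,\ y_t>s$ | $-c\beta(N-k)/N$ | $(N-k)g_k$ |
| $d_t\le s,\ y_t\le s$ | $-c\alpha k/N$ | $-kg_{k-1}$ |
| $d_t\le s,\ y_t>s$ | $\beta-c\beta(N-k)/N$ | $-kg_{k-1}$ |

For $k=N$ in the first two rows and $k=0$ in the last two, the right side is zero and the left side is nonpositive. For the other values of $k$, the four required inequalities are, in order,

$$
L_k\le g_k,\qquad -c\beta/N\le g_k,\qquad g_{k-1}\le c\alpha/N,\qquad g_{k-1}\le U_{k-1}.
$$

They hold by (6), which proves (7).

For (8), the count rises where $d^i_t\le s<d_t$, and there $G_t$ increases by at most $c\alpha_t/N$. It falls where $d_t\le s<d^i_t$, and there $G_t$ increases by at most $c\beta_t/N$. Integrating gives (8). □

### 3.2 The exact factor

**Theorem 1 (Optimal reduction to $N$ scenarios)** *Let $N\ge2$, and let the penalties have the form (3).*

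(i) *For every $T$ and every nonempty compact $D\subset\mathbb R^T$, there are $d^1,\dots,d^N\in D$ such that, with $c=\max_tc_N(\alpha_t,\beta_t)$,*

$$
\Psi_D(y)\le\frac cN\sum_{i=1}^N\psi(y,d^i)\qquad\text{for all } y\in\mathbb R^T.
$$

*In particular, $\{d^1,\dots,d^N\}$ is a $c$-reduction.*

(ii) *Suppose that $(\alpha_t,\beta_t)=(\alpha,\beta)$ for all $t$. For every sufficiently large $T$, there is a set $D\subset\{0,1\}^T$ of $N+1$ scenarios, no proper subset of which is a $c'$-reduction with $c'<c_N(\alpha,\beta)$.*

*Proof* (i) Applying (8) in both directions shows that $\Phi$ is continuous. It thus has a maximizer $S$ on $D^N$. For this list, the right side of (7) is nonpositive for every $d\in D$.

(ii) Let $j$ attain the maximum in (5), and let $T\ge M:=\binom{N+1}j$. Index $M$ of the periods by the $j$-element subsets $J$ of $\{0,\dots,N\}$. For $i=0,\dots,N$, put

$$
d^i_J=\mathbf 1[i\in J],\qquad y^i_J=\mathbf 1[i\notin J],
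$$

and set all other coordinates to zero. In $\psi(y^i,d^l)$, period $J$ costs $\alpha$ if $J$ contains both $i$ and $l$, costs $\beta$ if it contains neither, and costs nothing otherwise. Hence, for $l\ne i$,

$$
\psi(y^i,d^i)=M\,\frac{\alpha j+\beta(N+1-j)}{N+1},\qquad
\psi(y^i,d^l)=M\,\frac{\alpha j(j-1)+\beta(N+1-j)(N-j)}{(N+1)N}.
$$

The ratio of these numbers is $c_N(\alpha,\beta)>1$, so the $d^i$ are distinct. A subset of $D=\{d^0,\dots,d^N\}$ that omits $d^i$ violates (2) at $y^i$ for every smaller factor. □

Knowing the feasible set does not improve the guarantee on optimal values. Take one block with $f=0$, $A=I$ and $X=\{y^0,\dots,y^N\}$. Dropping any scenario then divides the optimal value of (1) by exactly $c_N(\alpha,\beta)$.

**Corollary 1 (Limit and rate)** *As $N\to\infty$, $c_N(\alpha,\beta)$ converges to*

$$
c_\infty:=1+\frac{\alpha+\beta}{2\sqrt{\alpha\beta}}.
$$

*For $\varepsilon>0$, we have $c_N\le(1+\varepsilon)c_\infty$ whenever $N\ge\max\{2,(1+1/\varepsilon)(c_\infty-1)\}$.*

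*Proof* With $p_j=j/(N+1)$, formula (5) rearranges to

$$
1-\frac1{c_N}=\Big(1+\frac1N\Big)\max_{1\le j\le N}\frac{\alpha+\beta}{\alpha/(1-p_j)+\beta/p_j}.
$$

By the Cauchy–Schwarz inequality, the minimum of $\alpha/(1-p)+\beta/p$ over $(0,1)$ is $(\sqrt\alpha+\sqrt\beta)^2$. It is attained at

$$
p^*=\frac{\sqrt\beta}{\sqrt\alpha+\sqrt\beta}.
$$

Since $(\alpha+\beta)/(\sqrt\alpha+\sqrt\beta)^2=1-1/c_\infty$, the convergence follows. We also obtain $c_\infty/c_N\ge1-(c_\infty-1)/N$, which gives the rate. □

For later use, direct substitution gives

$$
\frac{\alpha p^*+\beta(1-p^*)}{\alpha (p^*)^2+\beta(1-p^*)^2}=c_\infty. \tag{9}
$$

The square root in $c_\infty$ relies on the shape of the potential. A quadratic potential, such as the sum of pairwise $\ell_1$ distances, has increments that are affine in $k$. For odd $N$, conditions (6) force $g_0\ge\alpha/N$, $g_{N-1}\ge-c\beta/N$ and $g_{(N-1)/2}\le c\beta/N$. Affine increments can satisfy these only if $c\ge\alpha/(3\beta)$.

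### 3.3 A scenario-exchange method

The proof above maximizes $\Phi$ over $D^N$, which may be expensive. For a given instance of (1), the usual oracle for $\Psi_D$ is enough. The following method is a bounded-memory form of scenario generation [19]. As in [18], the master problem may be solved heuristically.

- (Step 0: Initialization) Choose $d^0\in D$ and $\delta_{\rm stop}>0$. Set $S=(d^0,\dots,d^0)$.
- (Step 1: Master problem) Compute a point $x\in X$, and let $\Delta$ be its optimality gap for the problem $\min_X f+\Psi_S(A\,\cdot)$.
- (Step 2: Oracle call) Compute $d\in D$ maximizing $\psi(Ax,\cdot)$.
- (Step 3: Stopping test) Stop if $\Psi_D(Ax)\le c\,\Psi_S(Ax)+\delta_{\rm stop}$.
- (Step 4: Exchange) Replace $S$ by a list $S^{i\to d}$ of largest potential, and go to Step 1.

**Proposition 1 (Convergence of the exchange method)** *However the points $x$ are chosen, the method stops after at most $Nc\,\Psi_D(d^0)/\delta_{\rm stop}$ exchanges. The last iterate satisfies*

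$$
f(x)+\Psi_D(Ax)\le c\,(v^*+\Delta)+\delta_{\rm stop}.
$$

*Proof* If the test fails, the left side of (7) at $y=Ax$ exceeds $\delta_{\rm stop}$. Step 4 then raises $\Phi$ by more than $\delta_{\rm stop}/N$. Any list can be reached from the initial one by replacing each entry once. By (8), its potential exceeds the initial potential by at most $c\,\Psi_D(d^0)$. This bounds the number of exchanges.

At termination, $f\ge0$ and $\Psi_S\le\Psi_D$ give

$$
f(x)+\Psi_D(Ax)\le c\,\big(f(x)+\Psi_S(Ax)\big)+\delta_{\rm stop}\le c\,(v^*+\Delta)+\delta_{\rm stop}.\qquad\square
$$

Let $R=\max_t\max\{\alpha_t/\beta_t,\beta_t/\alpha_t\}$. Subadditivity of $\varphi_t$ gives $\Psi_D(d^0)\le(1+R)\Psi_D(y)$ for every $y$. If $|D|\ge2$, the choice $\delta_{\rm stop}=\varepsilon\Psi_D(d^0)$ thus gives $\delta_{\rm stop}\le\varepsilon(1+R)v^*$ and at most $Nc/\varepsilon$ exchanges. This count is independent of $T$, $m$ and $|D|$.

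## 4 General convex penalties

In this section $\varphi_t=\varphi$ is convex and satisfies (4), and $D$ is finite with $|D|\ge2$.

### 4.1 Replacing the worst case by an expectation

Let $c(D)$ be the least $c$ for which some probability measure $\mu$ on $D$ satisfies

$$
\Psi_D(y)\le c\ \mathbb E_{d\sim\mu}\,\psi(y,d)\qquad\text{for all } y\in\mathbb R^T. \tag{10}
$$

We have $1\le c(D)\le|D|$, and the least value is attained by compactness.

**Lemma 3 (Dual expression)** *With $\nu$ ranging over the finitely supported probability measures on $\mathbb R^T$,*

$$
c(D)=\sup_\nu\ \frac{\mathbb E_{y\sim\nu}\Psi_D(y)}{\max_{d\in D}\mathbb E_{y\sim\nu}\psi(y,d)}.
$$

*Proof* Call the supremum $c$. Integrating (10) against $\nu$ gives $c\le c(D)$. Conversely, let $Y\subset\mathbb R^T$ be finite. The minimax theorem for the matrix $(c\,\psi(y,d)-\Psi_D(y))_{y\in Y,d\in D}$ gives a measure $\mu$ satisfying (10) on $Y$. The sets of such measures are compact and have the finite intersection property. Some $\mu$ therefore works for all $y$. □

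The measure $\mu$ can be replaced by a sample whose size does not depend on $T$.

**Proposition 2 (Sampling)** *For every $N\ge1$, there are $d^1,\dots,d^N\in D$ such that*

$$
\frac1N\sum_{i=1}^N\psi(y,d^i)\ge\Big(\frac1{c(D)}-\frac{4b}{a\sqrt N}\Big)\Psi_D(y)\qquad\text{for all } y\in\mathbb R^T.
$$

*Proof* Draw the $d^i$ independently from an optimal $\mu$. Put

$$
H_t(s)=\mathbb E_\mu\varphi(d_t-s)-\frac1N\sum_i\varphi(d^i_t-s),\qquad 
H(y)=\sum_tH_t(y_t),\qquad Q=\sum_t\int_{\mathbb R}H_t'(s)^2ds .
$$

Let $\rho>0$ be the $\ell_1$ diameter of $D$, and fix $y^0\in D$.

The right derivative $\varphi'$ is nondecreasing with values in $[-b,b]$. Hence

$$
\int_{\mathbb R}\big(\varphi'(u-s)-\varphi'(u'-s)\big)^2ds\le2b\int_{\mathbb R}\big|\varphi'(u-s)-\varphi'(u'-s)\big|\,ds\le4b^2|u-u'| .
$$

For independent $d,d'\sim\mu$ and almost every $s$,

$$
\mathbb E\,H_t'(s)^2=\frac1{2N}\,\mathbb E\big(\varphi'(d_t-s)-\varphi'(d'_t-s)\big)^2 .
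$$

It follows that $\mathbb E\,Q\le2b^2\rho/N$. Since $\psi(y^0,d)\in[0,b\rho]$, we also have $\mathbb E\,H(y^0)^2\le b^2\rho^2/(4N)$. Some sample therefore satisfies

$$
H(y^0)^2/\rho+Q\le 9b^2\rho/(4N).
$$

For this sample and every $y$, two applications of the Cauchy–Schwarz inequality give

$$
|H(y)|\le|H(y^0)|+\sqrt{Q\,\|y-y^0\|_1}\le\sqrt{\rho+\|y-y^0\|_1}\ \sqrt{9b^2\rho/(4N)} .
$$

By (4), $\|y-y^0\|_1\le\Psi_D(y)/a$ and $\rho\le2\Psi_D(y)/a$. Thus $|H(y)|\le4b\,\Psi_D(y)/(a\sqrt N)$, and (10) concludes the proof. □

### 4.2 The threshold of a penalty

Define the *decoupling constant*

$$
\kappa(\varphi):=\sup\ \frac{\mathbb E\,\varphi(U-V)}{\mathbb E\,\varphi(U'-V)}. \tag{11}
$$

Here $(U,V)$ ranges over finitely supported pairs of real random variables, and $U'$ is a copy of $U$ independent of $V$. We exclude pairs with zero denominator. For those, $U$ and $V$ equal the same constant, so the numerator vanishes too.

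The triangle inequality through independent copies gives $\mathbb E|U-V|\le3\,\mathbb E|U'-V|$. Hence $1\le\kappa(\varphi)\le3b/a$.

**Theorem 2 (Threshold over all uncertainty sets)** *Let $\varphi$ be convex and satisfy (4).*

(i) *Every finite $D$ satisfies $c(D)\le\kappa(\varphi)$. For $c>\kappa(\varphi)$, it has a $c$-reduction of size at most*

$$
\Big\lceil 16\,(b/a)^2\,\big(1/\kappa(\varphi)-1/c\big)^{-2}\Big\rceil .
$$

(ii) *For $1\le c<\kappa(\varphi)$, there is $\gamma>0$ such that, for all large $T$, some set $D\subset\mathbb R^T$ of size $M\ge e^{\gamma T}$ has no $c$-reduction other than itself. Moreover, suppose that each nonempty $D'\subset D$ is encoded by a binary string that determines a function $\widetilde\Psi$ with $\widetilde\Psi\le\Psi_{D'}\le c\widetilde\Psi$. Then some string has length at least $M-1$.*

(iii) *For the penalty (3), $\kappa(\varphi)=c_\infty$.*

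*Proof* (i) Let $y,y'$ be independent with a finitely supported law $\nu$, and let $d(y)$ maximize $\psi(y,\cdot)$ over $D$. Apply (11) to $(U,V)=(d(y)_t,y_t)$ and sum over $t$:

$$
\mathbb E\,\Psi_D(y)\le\kappa(\varphi)\,\mathbb E\,\psi(y,d(y'))\le\kappa(\varphi)\max_{d\in D}\mathbb E\,\psi(y,d).
$$

Lemma 3 and Proposition 2 give the two claims.

(ii) Choose $(U,V)$ and $\tau>0$ such that the numerator $P$ and the denominator $B$ in (11) satisfy $P-\tau>c(B+\tau)$. Let $(d^i_t,y^i_t)$, for $i\le M$ and $t\le T$, be independent copies of $(U,V)$. By Hoeffding's inequality, there is $\gamma>0$, independent of $M$ and $T$, such that each of the $M^2$ inequalities

$$
\psi(y^i,d^i)\ge T(P-\tau),\qquad \psi(y^i,d^l)\le T(B+\tau)\quad(l\ne i)
$$

fails with probability at most $e^{-3\gamma T}$. For $M=\lceil e^{\gamma T}\rceil$ and large $T$, some outcome satisfies all of them. Then $\psi(y^i,d^i)>c\,\psi(y^i,d^l)$ whenever $l\ne i$. So the $d^i$ are distinct, and none can be dropped from $D=\{d^1,\dots,d^M\}$.

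Suppose that two subsets $D',D''$ have the same string, with $d^i\in D'\setminus D''$. Then

$$
\psi(y^i,d^i)\le\Psi_{D'}(y^i)\le c\widetilde\Psi(y^i)\le c\,\Psi_{D''}(y^i)<\psi(y^i,d^i),
$$

a contradiction. The $2^M-1$ strings are thus distinct, and one has length at least $M-1$.

(iii) Take $U$ Bernoulli with mean $p^*$, and $V=1-U$. By (9), $\kappa(\varphi)\ge c_\infty$. If this inequality were strict, Corollary 1 would give an $N$ with $c_N<\kappa(\varphi)$. Part (ii) with $c=c_N$ would then contradict Theorem 1(i). □

The encoding statement covers synthetic scenarios, state-space graphs, ellipsoids and cutting-plane models, as long as they have finite descriptions. With subexponentially many bits, none of them guarantees a factor below $\kappa(\varphi)$.

### 4.3 The threshold of a state-space model

A particular model may be easier to reduce than the worst set. The next result shows that the quantities $c(D_T)$ locate its threshold. For piecewise affine $\varphi$, they are computed by linear programming (appendix B).

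**Theorem 3 (Threshold of a stationary model)** *Let $\varphi$ be convex and satisfy (4), and let $D_T$ be as in section 2.2. Then $\bar c=\lim_{T\to\infty}c(D_T)$ exists, and $\bar c\le\kappa(\varphi)$.*

(i) *For $c>\bar c$, the sets $D_T$ have $c$-reductions of size bounded independently of $T$.*

(ii) *For $1\le c<\bar c$, there is $\gamma>0$ such that, for all large $T$, every $c$-reduction of $D_T$ has at least $e^{\gamma T}$ elements.*

*Proof* Write $\Psi_T=\Psi_{D_T}$ and $K=b(\max\lambda-\min\lambda)$. To *reset* a period of a path means to replace its node by $e_0$. A reset preserves admissibility and changes $\psi(y,\cdot)$ by at most $K$.

Choose a node $e$ with $\lambda(e)\ne\lambda(e_0)$ and an integer $q\ge\max\{2,w(e)/\omega\}$. The nominal path is admissible. So is the path that visits $e$ at times $q,2q,\dots$ and stays at $e_0$ otherwise. The $\ell_1$ distance between the two scenarios grows linearly in $T$. By (4), there is $\eta>0$ with

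$$
\Psi_T(y)\ge\eta T\qquad\text{for all } y \text{ and all large } T. \tag{12}
$$

Put $\bar c=\limsup_Tc(D_T)$, which is at most $\kappa(\varphi)$ by Theorem 2. If $\bar c=1$, the limit exists and (ii) is void. Otherwise, fix $1\le c<c'<\bar c$. By Lemma 3, there are arbitrarily large $\ell$ and finitely supported measures $\nu$ on $\mathbb R^\ell$ such that

$$
P:=\mathbb E_\nu\Psi_\ell(y)>c'B,\qquad\text{where } B:=\max_{d\in D_\ell}\mathbb E_\nu\psi(y,d).
$$

By (12), $P-cB>(1-c/c')\eta\ell$. Let $C$ be the constant of Lemma 4 in appendix A. Taking $\ell$ large enough, we can fix $\ell$, $\nu$ and $\tau>0$ such that

$$
P-K-\tau>c\,(B+C\ell^{3/4}+\tau). \tag{13}
$$

Write $T=n\ell+r$ with $0\le r<\ell$. Let $y\in\mathbb R^T$ consist of $n$ independent segments $y^1,\dots,y^n$ of law $\nu$, followed by $r$ zeros.

Concatenate worst-case paths for the $n$ segments, reset the last period of each, and append $r$ nominal periods. The resulting path is admissible, so

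$$
\Psi_T(y)\ge\sum_{i=1}^n\Psi_\ell(y^i)-nK. \tag{14}
$$

Next, take any admissible path of length $T$. At most $\omega\ell+1$ resets bring the weight of its first $n\ell$ periods down to at most $\omega n\ell$. Its last $r$ periods cost at most $\ell b\max|\lambda|$. Lemma 4, applied to $h_t(e)=\mathbb E_\nu\varphi(\lambda(e)-y_t)$, gives

$$
\mathbb E\,\psi(y,d)\le n(B+C\ell^{3/4})+C_\ell\qquad\text{for all } d\in D_T, \tag{15}
$$

where $C_\ell$ is independent of $n$ and $d$.

By (13)–(15) and Lemma 3, $c(D_T)\ge c$ for all large $T$. Since $c<\bar c$ was arbitrary, the limit exists.

The sum in (14) consists of $n$ independent bounded terms. So does $\psi(y,d)$, up to an additive constant, with bounds uniform in $d$. By Hoeffding's inequality, there is $\gamma'>0$ such that, for large $n$ and every $d\in D_T$, each of the events

$$
\Psi_T(y)<n(P-K-\tau),\qquad \psi(y,d)>n(B+C\ell^{3/4}+\tau)
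$$

has probability at most $e^{-\gamma'n}$. If $|S|+1<e^{\gamma'n}$, some $y$ avoids the first event, and avoids the second for all $d\in S$. By (13), this $y$ violates (2). This proves (ii).

For (i), we have $c(D_T)\le(c+\bar c)/2$ for large $T$, and Proposition 2 applies. The finitely many remaining sets $D_T$ are their own reductions. □

**Corollary 2 (A budget set is extremal)** *Take the penalty (3) with $\alpha\ge\beta$, and $D_T=\{d\in\{0,1\}^T:\sum_td_t\le p^*T\}$. Then $\bar c=c_\infty$.*

*Proof* Write $p=p^*$. Let the $y_t\in\{0,1\}$ be independent, with $\mathbb P(y_t=0)=p$, and let $Z$ be the number of zeros. Then $\Psi_T(y)=\alpha\min\{Z,\lfloor pT\rfloor\}+\beta(T-Z)$, which has mean $T(\alpha p+\beta(1-p))-O(\sqrt T)$.

Since $\alpha p\ge\beta(1-p)$, every $d\in D_T$ satisfies

$$
\mathbb E\,\psi(y,d)=\alpha p\|d\|_1+\beta(1-p)(T-\|d\|_1)\le T\big(\alpha p^2+\beta(1-p)^2\big).
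$$

Lemma 3 and (9) give $\bar c\ge c_\infty$. Theorem 2 gives the reverse inequality. □

## 5 Numerical values and examples

Table 1 evaluates formula (5). When shortage is a hundred times as expensive as surplus, twenty scenarios guarantee a factor close to $8$. Comparison with $\ell_1$ gives about $200$.

| $\alpha/\beta$ | $N=2$ | $N=3$ | $N=5$ | $N=10$ | $N=20$ | $c_\infty$ |
|---|---|---|---|---|---|---|
| 1 | 3 | 3 | 2.5 | 2.2 | 2.1 | 2 |
| 4 | 6 | 3.5 | 3 | 2.56 | 2.4 | 2.25 |
| 25 | 27 | 14 | 7.5 | 4.84 | 4.09 | 3.6 |
| 100 | 102 | 51.5 | 26.25 | 12.22 | 8.08 | 6.05 |

**Table 1** Optimal worst-case factors $c_N(\alpha,\beta)$, rounded to two decimals.

Three examples show the role of the assumptions.

*More than two slopes.* Let $\varphi(z)=\max\{|z|,\,b|z|-b+1\}$ with $b\ge1$. Let $(U,V)$ equal $(1,-1)$ with probability $p$, and $(0,0)$ otherwise. Letting $p\to0$ gives $\kappa(\varphi)\ge(b+1)/2$. The threshold is now linear in the ratio of the slopes.

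*A tolerance band.* Suppose that $\varphi\ge0$ vanishes on $[-1,1]$ and $\varphi(2)>0$. The same pair gives the ratio $1/p$ in (11). The proof of Theorem 2(ii) does not use (4), so every fixed factor then requires exponentially many scenarios in the worst case.

*A nonseparable penalty.* Replace the sum over $t$ in (1) by a maximum, and use (3) with $\alpha=R\ge1$ and $\beta=1$. For $i\le T$, let $d^i$ be $1+R$ times the $i$-th unit vector, and let $y^i=R\mathbf 1-d^i$. Then $\psi(y^i,d^i)=R(2+R)$, while $\psi(y^i,d^l)=R$ for $l\ne i$. No bounded number of scenarios guarantees a factor below $2+R$.

## 6 Conclusions

For two-slope penalties, we have determined the exact worst-case loss incurred by keeping $N$ scenarios in (1), and given an exchange method that attains it up to a tolerance. For convex penalties satisfying (4), we have located the threshold between bounded and exponentially large reductions, both over all finite sets and for each stationary model of section 2.2. We have not determined the exact factor at finite $N$ for penalties with more than two slopes.

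Since $c_\infty\ge2$, a short fixed list of scenarios cannot in general give percent-level accuracy, even for a budget set. This supports the choice made in [18] of querying the whole uncertainty set through an oracle. A short list does, however, provide a lower model with a known global guarantee.

## References

1. P. K. Agarwal and R. Sharathkumar. Streaming algorithms for extent problems in high dimensions. *Algorithmica*, 72(1):83–98, 2015.
2. S. Agrawal, Y. Ding, A. Saberi, and Y. Ye. Price of correlations in stochastic optimization. *Operations Research*, 60(1):150–162, 2012.
3. K.-M. Aigner, S. Denzler, F. Liers, S. Pokutta, and K. Sharma. Scenario reduction for distributionally robust optimization. arXiv:2503.11484, 2025.
4. M. Bădoiu and K. L. Clarkson. Optimal core-sets for balls. *Computational Geometry*, 40(1):14–22, 2008.
5. A. Carmel, C. Guo, S. H.-C. Jiang, and R. Krauthgamer. Coresets for 1-center in $\ell_1$ metrics. In *Proceedings of ITCS*, 2025.
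6. A. Cevallos, F. Eisenbrand, and R. Zenklusen. Local search for max-sum diversification. In *Proceedings of SODA*, 2017.
7. A. Chassein and M. Goerigk. On scenario aggregation to approximate robust optimization problems. arXiv:1611.09754, 2016.
8. J. Dupačová, N. Gröwe-Kuska, and W. Römisch. Scenario reduction in stochastic programming. *Mathematical Programming*, 95:493–511, 2003.
9. J. Fairbrother, M. Goerigk, and M. Khosravi. Problem-driven scenario reduction and scenario approximation for robust optimization. arXiv:2410.08863, 2024.
10. Y. Filmus and J. Ward. The power of local search: maximum coverage over a matroid. In *Proceedings of STACS*, 2012.
11. M. Gairing. Covering games: approximation through non-cooperation. In *Proceedings of WINE*, 2009.
12. A. Goel, P. Indyk, and K. Varadarajan. Reductions among high dimensional proximity problems. In *Proceedings of SODA*, pages 769–778, 2001.
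13. M. Goerigk and M. Khosravi. Optimal scenario reduction for one- and two-stage robust optimization. arXiv:2209.00499, 2022.
14. M. M. Halldórsson, N. Matsakis, and P. Veselý. Streaming diameter of high-dimensional points. arXiv:2505.16720, 2025.
15. M. Minoux. Two-stage robust optimization, state-space representable uncertainty and applications. *RAIRO-Operations Research*, 48:455–475, 2014.
16. M. Plotkin. Binary codes with specified minimum distance. *IRE Transactions on Information Theory*, 6:445–450, 1960.
17. N. Rujeerapaiboon, K. Schindler, D. Kuhn, and W. Wiesemann. Scenario reduction revisited: fundamental limits and guarantees. arXiv:1701.04072, 2017.
18. W. van Ackooij, N. Lebbe, and J. Malick. Regularized decomposition of large scale block-structured robust optimization problems. Preprint hal-01492908, 2017.
19. B. Zeng and L. Zhao. Solving two-stage robust optimization problems using a column-and-constraint generation method. *Operations Research Letters*, 41(5):457–461, 2013.

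## A Sharing the budget between segments

A long path may spend its budget unevenly. Against a periodic objective, this gains little.

**Lemma 4 (Folding a path)** *In the model of section 2.2, let $h_1,\dots,h_\ell:E\to\mathbb R$ satisfy $\max h_t-\min h_t\le K$, and extend this sequence periodically. Let $B$ be the maximum of $\sum_{t\le\ell}h_t(e_t)$ over admissible paths of length $\ell$. Then every admissible path of length $n\ell$ satisfies*

$$
\sum_{t\le n\ell}h_t(e_t)\le n\,(B+C\ell^{3/4}),
$$

*where $C$ depends only on $K$ and $\bar w=\max w$.*

*Proof* Denote the left side by $nV$, and cut the path into $n$ segments of length $\ell$. Put $q=\lceil\sqrt\ell\,\rceil$, and partition $\{1,\dots,\ell\}$ into at most $q$ intervals of length at most $q$.

Form a random sequence of $\ell$ nodes as follows. On each interval, copy the corresponding part of one of the $n$ segments, chosen uniformly and independently of the other intervals. The expected objective value of this sequence is $V$. Its weight $W$ has mean at most $\omega\ell$ and variance at most $q^3\bar w^2$. Hence $\mathbb E(W-\omega\ell)_+\le q^{3/2}\bar w$.

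Resetting the last period of each interval makes all transitions allowed. Since the weights are integers, at most $(W-\omega\ell)_++1$ further resets restore the budget. Each reset loses at most $K$, so

$$
B\ge V-K\,(q+q^{3/2}\bar w+1).
$$

The claim follows from $q\le2\sqrt\ell$. □

## B Computing $c(D_T)$ by linear programming

Admissible paths correspond to the source–sink paths of an acyclic graph. Its inner vertices are the triples $(t,e,W)$, where $W\le\omega T$ is the weight used up to period $t$.

A probability measure on these paths induces a unit flow, and every unit flow decomposes into such a measure. The probability $p_t(e)$ of visiting node $e$ at time $t$ is linear in the flow.

Put $\theta=1/c\in[0,1]$. The coordinates of $y$ can be optimized separately in (10). So (10) holds if and only if every source–sink path has nonpositive length, where the vertex $(t,e,W)$ has length

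$$
\sup_{s\in\mathbb R}\Big[\theta\,\varphi(\lambda(e)-s)-\sum_{e'\in E}p_t(e')\,\varphi(\lambda(e')-s)\Big]. \tag{16}
$$

Let $\varphi$ be piecewise affine. The bracket in (16) is then piecewise affine in $s$, and it is bounded above because $\theta\le1$. Its supremum is attained at one of the points $s=\lambda(e')-z$, with $e'\in E$ and $z$ a kink of $\varphi$.

Introduce variables $\xi_t(e)$, constrained to be at least the bracket at each of these points. Introduce also a label $\pi_v$ for each vertex, with the constraints:

- $\pi_{\rm source}=0$;
- $\pi_v\ge\pi_u+\xi_t(e)$ for each arc from $u$ to $v=(t,e,W)$;
- $\pi_v\le0$ for each vertex $v$ of period $T$.

Such labels exist exactly when all source–sink paths have nonpositive $\xi$-length. All constraints are linear in $\theta$, the flow, $\xi$ and $\pi$. Maximizing $\theta$ gives $1/c(D_T)$ and an optimal measure $\mu$. The size of this linear program is polynomial in the size of the graph and in the number of pieces of $\varphi$.
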